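\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\uh}{\mathbin{\upharpoonright}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Pf}{\mathrm{P}_{\!f}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Energy randomness in noncomputable dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Miller and Rute proved that, for computable $s\in(0,1)$, a sequence $X$ is $s$-energy random exactly when $\sum_n 2^{sn-\KM(X\uh n)}$ converges. They asked what happens when $s$ is not computable. We determine all $s\in(0,1)$ for which the equivalence holds: they are the $K$-trivial reals that satisfy a one-sided approximation condition involving Chaitin's $\Omega$. For left-c.e.\ $s$, it holds if and only if $s$ is $K$-trivial. For right-c.e.\ $s$, it holds if and only if $s$ is computable from each half of some Martin-L\"of random sequence. We also extend their theorem on $f$-energy randomness, without the amicability assumption, to every left-c.e.\ $f$ for which $\sum_n f(n)2^{-n}$ is finite and $K$-trivial.
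\end{abstract}

\maketitle

%%%%%%%%
\section{Introduction}
%%%%%%%%

A binary sequence that is not random for the fair-coin measure may still be random for a measure whose mass is well spread out. Each way of quantifying the spread gives a notion of partial randomness, which one would like to recognize from the complexity of initial segments. Reimann \cite{Rei} did this for measures with $\mu[\sigma]=O(2^{-s|\sigma|})$. For computable $s\in(0,1)$, he showed that $X$ is random for such a measure if and only if $\KM(X\uh n)\geq sn-O(1)$, where $\KM$ is a priori complexity.

Diamondstone and Kjos-Hanssen \cite{DK} quantified the spread by energy. They call $X\in2^\omega$ \emph{$s$-energy random} if it is Martin-L\"of random for a measure of finite Riesz $s$-energy. For $0<s<1$, these are the measures with $\sum_\sigma 2^{s|\sigma|}\mu[\sigma]^2<\infty$. The notion arose in the study of random closed sets, and energy also appears in the work of Allen, Bienvenu, and Slaman \cite{ABS} on zeros of Brownian motion. Miller and Rute \cite[Theorem~1.1]{MR} found the matching complexity condition. For computable $s\in(0,1)$, a sequence $X$ is $s$-energy random if and only if
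\begin{equation}\label{eq:sum}
\sum_{n\in\omega}2^{sn-\KM(X\uh n)}<\infty.
\end{equation}
Both sides make sense for every $s$, and they asked whether the equivalence survives when $s$ is not computable \cite[Section~7]{MR}.

We answer this question. Call $s\in(0,1)$ \emph{admissible} if the $s$-energy random sequences are exactly those that satisfy \eqref{eq:sum}. Admissibility turns out to be the conjunction of two properties. The first is $K$-triviality. The second refers to Chaitin's halting probability $\Omega$ and its approximation $\Omega_n$ from below, which we fix in Section~\ref{sec:prelim}.

\begin{defn}\label{def:app}
A real $s$ is \emph{approachable} if there is a bounded, nonincreasing, lower semicomputable function $F\colon\mathbb R\to[0,\infty)$ such that
\[
(\forall n)\quad F(s-2^{-n})-F(s)\geq\sqrt{\Omega-\Omega_n}.
\]
\end{defn}

Every left-c.e.\ real $s$ is approachable, by way of the characteristic function of $(-\infty,s)$. In general, $F$ need not jump at $s$, but it must fall steeply just before $s$.

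\begin{thm}\label{thm:main}
A real $s\in(0,1)$ is admissible if and only if it is $K$-trivial and approachable. More precisely:
\begin{enumerate}
\item Every sequence satisfying \eqref{eq:sum} is $s$-energy random if and only if $s$ is $K$-trivial.
\item Suppose that $s$ is $K$-trivial. Then every $s$-energy random sequence satisfies \eqref{eq:sum} if and only if $s$ is approachable.
\end{enumerate}
\end{thm}

So the Miller--Rute theorem holds in some noncomputable dimensions, but only in countably many. For reals with a monotone approximation, the criterion reduces to known classes. Following Greenberg, Miller, and Nies \cite{GMN}, a real is a \emph{$1/2$-base} if there is a Martin-L\"of random sequence $Y\oplus Z$ such that $Y$ and $Z$ each compute it.

\begin{cor}\label{cor:ce}
Let $s\in(0,1)$.
\begin{enumerate}
\item If $s$ is left-c.e., then $s$ is admissible if and only if it is $K$-trivial.
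\item If $s$ is a $1/2$-base, then it is admissible. For right-c.e.\ $s$, the converse holds.
\end{enumerate}
Moreover, there is an admissible $s$ such that $1-s$ is not admissible.
\end{cor}

Miller and Rute deduced their theorem from a version in which $2^{sn}$ is replaced by a computable function $f\colon\omega\to[0,\infty)$. That version \cite[Theorem~6.1]{MR} assumes that $|f|=\sum_n f(n)2^{-n}$ is computable, and that $f$ satisfies a regularity condition called amicability. We remove the second assumption and weaken the first as far as is possible for left-c.e.\ functions.

\begin{thm}\label{thm:f}
For a left-c.e.\ real $\alpha\in(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is $K$-trivial.
\item For every left-c.e.\ $f\colon\omega\to[0,\infty)$ with $|f|=\alpha$, a sequence $X$ is $f$-energy random if and only if $\sum_n f(n)2^{-\KM(X\uh n)}<\infty$.
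\end{enumerate}
\end{thm}

The two conditions in Theorem~\ref{thm:main} have different sources. If the complexity of $X\uh n$ stays close to $sn$, then a measure witnessing the $s$-energy randomness of $X$ has to compute $s$. This is harmless exactly when $s$ is $K$-trivial. ($K$-triviality has appeared in connection with partial randomness before, in a cone avoidance theorem of Simpson and Stephan \cite{SS}, where the complexity bound is computable.)

In the other direction, a measure may reveal only upper bounds on $s$. A test that uses the measure as an oracle must then guess $s$, and it pays when a guess is too high. Since energy is quadratic, the price is a square root. This leads to approachability, and to the cost function $\sqrt{\Omega_t-\Omega_n}$ that characterizes the $1/2$-bases in \cite{GMN}.

%%%%%%%%
\section{Effective randomness and lowness}\label{sec:prelim}
%%%%%%%%

Our general reference is \cite{NiesBook}. We write $\lesssim$ for inequality up to a positive constant factor, and $\asymp$ when this holds in both directions. Reals are identified with their binary expansions. Measures are finite Borel measures on $2^\omega$, and we often regard them as functions on strings. The fair-coin measure is $\lambda$, and $\lambda_\sigma$ is the uniform probability measure on the cylinder $[\sigma]$.

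Let $\M=2^{-\KM}$ and $\m=2^{-K}$, where $K$ is prefix-free complexity. Up to constant factors, $\M$ dominates every left-c.e.\ semimeasure, and $\m$ dominates every summable nonnegative left-c.e.\ function on finite objects. The same holds for $\M^A$ and $\m^A$ relative to an oracle $A$.

Suppose that $B$ computes a measure $\mu$. Then $X$ is \emph{$\mu$-random relative to $B$} if $X\notin\bigcap_kU_k$ for all uniformly $\Sigma^0_1[B]$-classes $U_k$ with $\mu(U_k)\leq2^{-k}$. It is \emph{$\mu$-random} if this holds for some $B$ computing $\mu$. This is the definition of Reimann and Slaman \cite{RS}. By Day and Miller \cite{DM}, it agrees with the one in which $\mu$ itself is the oracle, as in \cite{MR}. We use two standard properties of a sequence $X$ that is $\mu$-random relative to $B$.
\begin{enumerate}
\item[(R1)] Every nonnegative $\mu$-integrable function that is lower semicomputable in $B$ is finite at $X$.
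\item[(R2)] $\M^B(X\uh n)\lesssim\mu[X\uh n]$.
\end{enumerate}

A sequence $A$ is \emph{$K$-trivial} if $K(A\uh n)\leq K(n)+O(1)$. There are countably many such sequences, and they include noncomputable c.e.\ sets.

\begin{thm}[Nies \cite{NiesLow}]\label{thm:nies}
The following are equivalent: $A$ is $K$-trivial; $\m^A\asymp\m$; every Martin-L\"of random sequence is Martin-L\"of random relative to $A$. The $K$-trivial sequences are closed downward under Turing reducibility, and each of them is computable from a c.e.\ $K$-trivial set.
\end{thm}

List the halting programs of the universal prefix-free machine effectively and without repetition as $p_0,p_1,\dots$. Let $\pi_j$ be the output of $p_j$. We can arrange that
\[
|\pi_j|\leq j.
\]
Indeed, start from any effective list, and at step $j$ take the first unused program whose output has length at most $j$. There is one, because there are more than $j$ strings of such lengths. Put
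\[
w_j=2^{-|p_j|},\qquad \Omega_n=\sum_{j\leq n}w_j,\qquad T(n)=\Omega-\Omega_n=\sum_{j>n}w_j.
\]
For $I\subseteq\omega$, let $w(I)=\sum_{j\in I}w_j$. Estimates like the following are familiar from the theory of cost functions \cite{NiesCost}. The first shows that Definition~\ref{def:app} does not depend on the choices just made.

\begin{lem}\label{lem:tail}\leavevmode
\begin{enumerate}
\item $T(n)\asymp\sum_{i>n}\m(i)$.
\item If $g\colon\omega\to\omega$ is computable from a $K$-trivial $A$, then $T(n)\lesssim T(g(n))$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $w_i\lesssim\m(i)$. Also $\m(i)\lesssim w(\{j\colon\pi_j=0^i\})$, and every $j$ in this set is at least $i$. Summing over $i>n$ proves (1). For (2), we may enlarge $g$ so that it is strictly increasing. Then $\m(i)\lesssim\m^A(g(i))\lesssim\m(g(i))$. Sum over $i>n$ and use (1).
\end{proof}

%%%%%%%%
\section{Energy randomness relative to an oracle}
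%%%%%%%%

Fix $f\colon\omega\to[0,\infty)$. For real-valued functions $g$ and $h$ on strings, let
\[
\langle g,h\rangle_f=\sum_{\sigma\in2^{<\omega}}f(|\sigma|)g(\sigma)h(\sigma),\qquad \|g\|_f^2=\langle g,g\rangle_f.
\]
The \emph{$f$-energy} of a measure $\mu$ is $\|\mu\|_f^2$. Its \emph{$f$-potential} is $\Pf\mu(X)=\sum_nf(n)\mu[X\uh n]$. Termwise integration gives $\int\Pf\nu\,d\mu=\langle\nu,\mu\rangle_f$.

\begin{defn}
A sequence $X$ is \emph{$f$-energy random relative to $A$} if there are a probability measure $\mu$ with $\|\mu\|_f<\infty$ and an oracle $B\geq_TA$ computing $\mu$ such that $X$ is $\mu$-random relative to $B$.
\end{defn}

For $A=\emptyset$, this is the $f$-energy randomness of \cite{MR}, since a nonzero measure can be normalized. When $f(n)=2^{sn}$, we write $s$ in place of $f$. This agrees with the definition by Riesz energy \cite[Corollary~3.13]{MR}.

The first half of the next lemma is a relativization of \cite[Proposition~3.5]{MR}.

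\begin{lem}\label{lem:easy}
If $f$ is left-c.e.\ in $A$ and $X$ is $f$-energy random relative to $A$, then
\[
\sum_nf(n)\M^A(X\uh n)<\infty\quad\text{and}\quad\sum_n\sqrt{f(n)\m^A(X\uh n)}<\infty.
\]
\end{lem}
\begin{proof}
Let $\mu$ and $B$ be witnesses. The potential $\Pf\mu$ has integral $\|\mu\|_f^2$, so it is finite at $X$ by (R1). By (R2), the first sum converges. The second sum, as a function of $X$, is lower semicomputable in $B$. By Cauchy--Schwarz, its integral is
\[
\sum_\sigma\mu[\sigma]\sqrt{f(|\sigma|)\m^A(\sigma)}\leq\|\mu\|_f.
\]
So (R1) applies again.
\end{proof}

For the converse, we start with the compactness argument from Rute's theorem on capacities \cite[Theorem~4.8]{MR}. We then replace the dynamic weights of \cite{MR}, whose analysis needs amicability, with the relaxation method for linear inequalities \cite{Agm,MS}. The estimate is of the kind used in the perceptron convergence theorem.

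\begin{lem}\label{lem:greedy}
Assume that $|f|<\infty$ and that $A$ computes $f$ and $|f|$. If $X$ is not $f$-energy random relative to $A$, then there is a summable function $x\colon2^{<\omega}\to[0,\infty)$, left-c.e.\ in $A$, such that $\nu=\sum_\sigma x(\sigma)\lambda_\sigma$ satisfies $\|\nu\|_f<\infty$ and $\Pf\nu(X)=\infty$.
\end{lem}
\begin{proof}
The function $f$ is not identically zero, since otherwise the point mass at $X$ would witness energy randomness. Read the columns of $Z\in2^\omega$ as binary expansions of conditional probabilities. This gives a computable map $Z\mapsto\mu_Z$ onto the probability measures. Uniformly in $Z$, let $U^Z$ be a level of the universal $\mu_Z$-test relative to $Z\oplus A$, with $\mu_Z(U^Z)\leq1/2$. Put
\[
V_k=\{Y\colon Y\in U^Z\text{ for all $Z$ with }\|\mu_Z\|_f^2\leq4^k\}.
\]
The complement of $V_k$ is a projection of a $\Pi^0_1[A]$-class in $2^\omega\times2^\omega$, so the $V_k$ are uniformly $\Sigma^0_1[A]$. Each contains $X$. Every probability measure concentrated on $V_k$ has energy greater than $4^k$.

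Fix $k$. Using $A$, write $V_k=\bigcup_j[\sigma_j]$, where the lengths $|\sigma_j|$ are nondecreasing and repetitions are allowed. Let $\nu_0=0$ and
\[
x_j=\frac{\max\{0,\,1-\langle\nu_j,\lambda_{\sigma_j}\rangle_f\}}{\|\lambda_{\sigma_j}\|_f^2},\qquad\nu_{j+1}=\nu_j+x_j\lambda_{\sigma_j}.
\]
If $|\sigma|\leq|\tau|$, then $\Pf\lambda_\sigma$ is constant on $[\tau]$. Its value there is $\langle\lambda_\sigma,\lambda_\tau\rangle_f$, which can be computed from $f$ and $|f|$. Hence $A$ computes the $x_j$, and on $[\sigma_j]$ we have
\[
\Pf\nu_{j+1}=\langle\nu_{j+1},\lambda_{\sigma_j}\rangle_f\geq1,
\]
with equality if $x_j>0$. It follows that
\[
\|\nu_{j+1}\|_f^2-\|\nu_j\|_f^2=x_j\langle\nu_j+\nu_{j+1},\lambda_{\sigma_j}\rangle_f\leq2x_j.
\]
So $\|\nu_j\|_f^2\leq2a_j$, where $a_j$ is the total mass of $\nu_j$. If $a_j>0$, then $\nu_j/a_j$ is a probability measure concentrated on $V_k$, and therefore $4^k<2/a_j$.

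The increasing limit $\nu^{(k)}$ of the $\nu_j$ thus has mass at most $2\cdot4^{-k}$ and norm at most $2^{1-k}$. Its potential at $X$ is at least $1$. Take $\nu=\sum_k\nu^{(k)}$.
\end{proof}

\begin{prop}\label{prop:rel}
Assume that $|f|<\infty$ and that $A$ computes $f$ and $|f|$. The following are equivalent.
\begin{enumerate}
\item $X$ is $f$-energy random relative to $A$.
\item $\sum_nf(n)\M^A(X\uh n)<\infty$.
\item $\sum_n\sqrt{f(n)\m^A(X\uh n)}<\infty$.
\end{enumerate}
If $A$ is $K$-trivial, then they remain equivalent with $\M$ and $\m$ in place of $\M^A$ and $\m^A$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:easy}, (1) implies (2) and (3). Suppose that (1) fails, and take $x$ and $\nu$ from Lemma~\ref{lem:greedy}. Since $\nu\lesssim\M^A$, (2) fails. The function $f(|\sigma|)\nu[\sigma]^2$ is summable and left-c.e.\ in $A$, so it is $O(\m^A(\sigma))$. Hence $f(n)\nu[X\uh n]\lesssim\sqrt{f(n)\m^A(X\uh n)}$, and (3) fails.

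If $A$ is $K$-trivial, then $\m^A\asymp\m$. In particular $x\lesssim\m$, so
\[
\nu\lesssim\sum_\sigma\m(\sigma)\lambda_\sigma\lesssim\M\lesssim\M^A.
\]
The same argument therefore works without the superscripts.
\end{proof}

%%%%%%%%
\section{When does convergence imply energy randomness?}
%%%%%%%%

From now on, $s\in(0,1)$. For $f(n)=2^{sn}$, we have $|f|=1/(1-2^{s-1})$, so Proposition~\ref{prop:rel} applies with $A=s$. If $s$ is $K$-trivial, it shows that \eqref{eq:sum} implies $s$-energy randomness. In this section we give a counterexample for every other $s$.

\begin{lem}\label{lem:recover}
If $X$ is $s$-energy random and $K(X\uh n)\leq sn+O(\sqrt n)$, then $X$ is $s$-energy random relative to $s$.
\end{lem}
\begin{proof}
Let $\mu$ and $B$ be witnesses. The positive numbers $e_n=\sum_{|\sigma|=n}\mu[\sigma]^2$ are computable from $B$, and $e_n\lesssim2^{-sn}$. The function $Y\mapsto\sum_{n\geq1}\mu[Y\uh n]/(n^2e_n)$ has integral $\sum_{n\geq1}n^{-2}$. By (R1) and (R2),
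\[
2^{-K(X\uh n)}\lesssim\M(X\uh n)\lesssim\mu[X\uh n]\lesssim n^2e_n.
\]
Thus $-\frac1n\log_2e_n=s+O(n^{-1/2})$, and $B$ computes $s$.
\end{proof}

\begin{prop}\label{prop:nontrivial}
If $s$ is not $K$-trivial, then some sequence satisfies \eqref{eq:sum} but is not $s$-energy random.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:nies}, some Martin-L\"of random $R$ is captured by a Martin-L\"of test $\{U_k\}$ relative to $s$. We dilute $R$ with zeros, adding a long run of them whenever $R$ is seen to enter a suitable level of the test.

Fix an integer $d$ with $(1-s)d\geq2$. We define a map $\Phi\colon2^\omega\to2^\omega$. On input $Z$, each step $j\in\omega$ writes one block of length $d$. It is either the \emph{idle block} $0^d$ or a \emph{data block}, which consists of a $1$ followed by the next $d-1$ unread bits of $Z$. Let $h(j)$ be the number of bits read before step $j$, and let
\[
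g(j)=h(j)-sdj.
\]
A data block raises $g$ by $d-1-sd\geq1$. An idle block lowers it by $sd$.

Normally, step $j$ writes a data block if and only if $g(j)<\fl{\sqrt j}$. This rule is suspended during \emph{pauses}, numbered $k=1,2,\dots$. Once the earlier pauses are over, pause $k$ begins at the first $j\geq2^k$ such that $g(j)>k$ and $[Z\uh h(j)]$ is contained in the part of $U_{2k}$ enumerated by stage $j$. During the pause we write idle blocks. It is over as soon as $g$ is below $k$.

Since $s$ is irrational, it can decide all these comparisons. So $\Phi$ is total and computable in $s$. Let $X=\Phi(R)$, and let $g$ and $h$ refer to the input $R$.

We first check \eqref{eq:sum}. Call $j$ \emph{settled} if $g(j)\geq\fl{\sqrt j}-d-1$. Then $0$ is settled. Outside pauses, a settled step is followed by a settled step, and an unsettled step writes a data block. So every unsettled $j$ belongs to some pause $k$, or to the run of data blocks immediately after it. On each of these two stretches, the values of $g$ exceed $k-d$ and form an arithmetic progression, with difference $-sd$ or $d-1-sd$. Therefore
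\begin{equation}\label{eq:g}
\sum_j2^{-g(j)}\lesssim\sum_j2^{-\sqrt j}+\sum_k2^{-k}<\infty.
\end{equation}
Extracting the data bits is a computable monotone operation, so
\[
\M(X\uh dj)\lesssim\M(R\uh h(j))\lesssim2^{-h(j)}.
\]
Thus $2^{sn}\M(X\uh n)\lesssim2^{-g(j)}$ for $dj\leq n<d(j+1)$, and \eqref{eq:sum} follows.

Next we show that $X$ is not $s$-energy random relative to $s$. By \eqref{eq:g}, both $g$ and $h$ tend to infinity. Since $R\in\bigcap_kU_k$, every pause takes place. The measure
\[
\nu[\sigma]=\sum_k2^k\lambda(U_{2k}\cap\Phi^{-1}[\sigma])
\]
is finite and left-c.e.\ in $s$. Suppose that pause $k$ ends after $j$ blocks have been written. Every $Z$ extending $R\uh h(j)$ lies in $U_{2k}$ and is mapped into $[X\uh dj]$. So
\[
2^{sdj}\M^s(X\uh dj)\gtrsim2^{sdj}\nu[X\uh dj]\geq2^{k-g(j)}>1.
\]
By Lemma~\ref{lem:easy}, $X$ is not $s$-energy random relative to $s$.

Finally, we bound the complexity of $X$. The positions of the data blocks among the first $j$ blocks can be computed from three items: the number $j$, the starting times of at most $\log_2j$ pauses, and the largest fraction below $s$ with denominator at most $dj$. The last item decides every comparison of $g(i)$ with an integer for $i\leq j$. So $K(X\uh dj)\leq h(j)+O(\log^2j)$. Also $g(j)\leq\sqrt j+d$, by induction. Hence $K(X\uh n)\leq sn+O(\sqrt n)$. By Lemma~\ref{lem:recover}, $X$ is not $s$-energy random.
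\end{proof}

%%%%%%%%
\section{Approachability}
%%%%%%%%

In this section we show that, for $K$-trivial approachable $s$, energy randomness implies \eqref{eq:sum}. The first step is a speed-up argument of the kind used for cost functions \cite{NiesCost}. Write $\fl x_n=2^{-n}\fl{2^nx}$ for the truncation of $x$ to $n$ binary places.

\begin{lem}\label{lem:speed}
Let $s$ be irrational, $K$-trivial, and approachable. Suppose that $B$ computes a decreasing sequence of rationals $r_t\to s$. Then $B$ computes a subsequence $u_j=r_{t(j)}$ such that the sets
\[
J_j=\{n\leq j\colon u_{j+1}<\fl{u_j}_n\}
\]
satisfy $\sum_j\sqrt{w(J_j)}<\infty$.
\end{lem}
\begin{proof}
Let $F$ witness approachability. As $s$ is irrational, it computes a function $g$ with $\fl s_n\leq s-2^{-g(n)}$. By Lemma~\ref{lem:tail}(2), applied to $n\mapsto g(n+1)$, we have $\sum_{i\geq n}w_i\lesssim T(g(n))$. After multiplying $F$ by an integer, we may therefore assume that
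\begin{equation}\label{eq:dyadic}
(\forall n)\quad F(\fl s_n)>F(s)+\Bigl(\sum_{i\geq n}w_i\Bigr)^{1/2}.
\end{equation}
Choose uniformly computable nonincreasing functions $F_t\colon\mathbb Q\to\mathbb Q$ that increase pointwise to $F$. Let $t(j)$ be the first $t$, larger than all earlier choices, such that
\[
(\forall n\leq j)\quad F_t(\fl{r_t}_n)>F_t(r_t)+\sqrt{w_n+\dots+w_j}.
\]
Every large $t$ qualifies. This follows from \eqref{eq:dyadic}, because $F_t(r_t)\leq F(s)$ and eventually $\fl{r_t}_n=\fl s_n$.

The numbers $\beta_j=F_{t(j)}(u_j)$ are bounded and nondecreasing. If $J_j$ is nonempty and $n$ is its least element, then
\[
\beta_{j+1}\geq F_{t(j)}(\fl{u_j}_n)>\beta_j+\sqrt{w(J_j)}.
\]
So the series is dominated by $\sum_j(\beta_{j+1}-\beta_j)$.
\end{proof}

\begin{prop}\label{prop:suff}
If $s$ is $K$-trivial and approachable, then every $s$-energy random sequence satisfies \eqref{eq:sum}.
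\end{prop}
\begin{proof}
Let $\mu$ and $B$ witness that $X$ is $s$-energy random. If $\|\mu\|_q<\infty$ for some rational $q\geq s$, we are done by Lemma~\ref{lem:easy}. So assume otherwise. In particular, $s$ is irrational.

Fix an integer $C>\|\mu\|_s^2$. A rational $q$ exceeds $s$ if and only if $\|\mu\|_q^2>C$. Hence $B$ computes a decreasing sequence of rationals $r_t\to s$. Each finite part of the energy is continuous in the exponent, so by passing to a $B$-computable subsequence we may assume that $\sum_{|\sigma|\leq t}2^{r_t|\sigma|}\mu[\sigma]^2<C$ for all $t$. Take $u_j$ and $J_j$ from Lemma~\ref{lem:speed}. Since $t(j)\geq j$,
\begin{equation}\label{eq:trunc}
\sum_{|\sigma|\leq j}2^{u_j|\sigma|}\mu[\sigma]^2<C.
\end{equation}

We use $q_i=\fl{u_i}_i$ as our guess for $s$ when the program $p_i$ appears. For $I\subseteq\omega$, put
\[
H_I(\sigma)=\sum_{i\in I,\ \pi_i=\sigma}w_i2^{q_i|\sigma|}.
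\]
The function $H=H_\omega$ is left-c.e.\ in $B$. Since $q_i>s-2^{-i}$ and $|\pi_i|\leq i$,
\begin{equation}\label{eq:H}
H(\sigma)\geq2^{s|\sigma|-1}\m(\sigma).
\end{equation}

Group the guesses by the stage at which they are found to be too high. That is, partition $\omega$ into
\[
I_*=\{i\colon q_i\leq s\}\quad\text{and}\quad I_j=\{i\colon u_{j+1}<q_i\leq u_j\},\ j\in\omega.
\]
If $i\in I_j$, then $i\leq j$ because $q_i\leq u_i$. Also $q_i\leq\fl{u_j}_i$, because $q_i$ is a multiple of $2^{-i}$. So $I_j\subseteq J_j$, and $H_{I_j}$ vanishes on strings longer than $j$. By Cauchy--Schwarz and \eqref{eq:trunc},
\[
\sum_\sigma\mu[\sigma]\sqrt{H_{I_j}(\sigma)}
\leq\sum_{|\sigma|\leq j}\mu[\sigma]2^{u_j|\sigma|/2}\Bigl(\sum_{i\in I_j,\ \pi_i=\sigma}w_i\Bigr)^{1/2}
\leq\sqrt{Cw(J_j)}.
\]
The same calculation, using $\|\mu\|_s^2<C$, gives the bound $\sqrt C$ for $I_*$. The square root is subadditive, so
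\[
\int\sum_n\sqrt{H(Y\uh n)}\,d\mu(Y)\leq\sqrt C\Bigl(1+\sum_j\sqrt{w(J_j)}\Bigr)<\infty.
\]
By (R1) and \eqref{eq:H}, $\sum_n\sqrt{2^{sn}\m(X\uh n)}$ converges. Since $s$ is $K$-trivial, Proposition~\ref{prop:rel} gives \eqref{eq:sum}.
\end{proof}

%%%%%%%%
\section{Why is approachability necessary?}\label{sec:nec}
%%%%%%%%

Throughout this section, assume that $s$ is $K$-trivial and that
\begin{equation}\label{eq:hyp}
\sup_n2^{sn}\M(X\uh n)<\infty\quad\text{for every $s$-energy random }X.
\end{equation}
We will prove that $s$ is approachable. Roughly, $F(q)$ will record how much mass a universal test can be made to cover by a measure of controlled $q$-energy. At bounded cost in $s$-energy, we can move mass of order $\sqrt{T(n)}$ onto compressible strings without changing the first $n$ levels of the measure. Assumption \eqref{eq:hyp} forces the test to cover this mass. In a dimension slightly below $s$ the cost is negligible, so $F$ is larger there.

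\subsection*{A space of measures}

Let $\cE$ be the set of probability measures that have finite $s$-energy and take rational values on cylinders. For $\mu\in\cE$, let $\mu\uh\ell$ be its restriction to strings of length at most $\ell$. Call such a restriction $b$ a \emph{table} of height $|b|=\ell$, and write $\preceq$ for extension. Let $\bar b$ be the measure that extends $b$ by splitting mass evenly. Beyond level $|b|$, the contributions of successive levels to $\|\bar b\|_s^2$ form a geometric series with ratio $2^{s-1}$. In particular, every rational probability distribution on the strings of a fixed length determines a table.

For $\mu\in\cE$ and $b=\mu\uh\ell$, that series is $O(2^{s\ell}\sum_{|\sigma|=\ell}\mu[\sigma]^2)$, which tends to $0$ with $\ell$. The tail of $\|\mu\|_s^2$ also tends to $0$, so
\begin{equation}\label{eq:dense}
\lim_{\ell\to\infty}\|\mu-\overline{\mu\uh\ell}\|_s=0.
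\end{equation}
Define the distance between distinct $\mu,\nu\in\cE$ to be $\|\mu-\nu\|_s+2^{-\ell}$, where $\ell$ is least with $\mu\uh\ell\neq\nu\uh\ell$. This metric is complete, since a Cauchy sequence stabilizes on each level and converges in the weighted $\ell^2$ norm. By \eqref{eq:dense}, the measures $\bar b$ are dense.

Use the exact values of $\mu\in\cE$ as an oracle. Uniformly in $\mu$, let $U^\mu$ be a level of the universal $\mu$-test relative to this oracle, with $\mu(U^\mu)\leq1/2$. Every sequence outside $U^\mu$ is $s$-energy random. For a table $b$, let $U^b$ be the union of the cylinders of length at most $|b|$ that are enumerated within $|b|$ steps using only values from $b$. Then $U^\mu$ is the increasing union of the sets $U^{\mu\uh\ell}$. The function
\[
\phi_\tau(\mu)=\mu([\tau]\smallsetminus U^\mu)
\]
is an infimum of locally constant functions, so it is upper semicontinuous on $\cE$.

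\begin{lem}\label{lem:baire}
There are a table $b_0$, a string $\sigma_0$, and positive rationals $\epsilon,\gamma,L$ such that the open set
\[
\cO=\{\mu\in\cE\colon\mu\succeq b_0\text{ and }\|\mu-\bar b_0\|_s<2\epsilon\}
\]
has the following properties.
\begin{enumerate}
\item $\phi_{\sigma_0}(\mu)\geq\gamma$ for all $\mu\in\cO$.
\item For a dense set of $\mu\in\cO$, we have $\phi_\tau(\mu)=0$ for all $\tau\succeq\sigma_0$ with $2^{s|\tau|}\M(\tau)>L$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a pair $(\cO,\sigma)$ \emph{safe} if $\cO\subseteq\cE$ is nonempty and open and $\inf_{\cO}\phi_\sigma>0$. The pair consisting of $\cE$ and the empty string is safe. An \emph{$L$-extension} of $(\cO,\sigma)$ is a safe pair $(\cO',\tau)$ with $\cO'\subseteq\cO$, $\tau\succeq\sigma$, and $2^{s|\tau|}\M(\tau)>L$.

Suppose that every safe pair has an $L$-extension for every positive integer $L$. Choose safe pairs $(\cO_k,\tau_k)$, each a $k$-extension of its predecessor. By shrinking the open sets, arrange that their diameters tend to $0$ and that each contains the closure of the next. Let $\mu\in\bigcap_k\cO_k$. The lengths $|\tau_k|$ tend to infinity, so $X=\bigcup_k\tau_k$ is an infinite sequence. No $[\tau_k]$ is contained in the open set $U^\mu$, so $X\notin U^\mu$. This contradicts \eqref{eq:hyp}.

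Hence, for some $L$, there is a safe pair $(\cO,\sigma_0)$ with no $L$-extension. Safety gives (1). For each $\tau$ as in (2) and each $i$, the open set $\{\mu\in\cO\colon\phi_\tau(\mu)<2^{-i}\}$ must be dense in $\cO$. The Baire category theorem gives (2). Both properties pass to nonempty open subsets. Finally, $\cO$ contains some $\bar b$. Taking $b_0$ to be a long restriction of $\bar b$ and $\epsilon$ small gives a subset of the stated form.
\end{proof}

\subsection*{Concentrating mass}

The next estimate produces the square root.

\begin{lem}\label{lem:concentrate}
Given $r,L'>0$, there is a constant $C$ with the following property. Let $\mu\in\cE$ satisfy $\|\mu\|_s\leq r$, let $n<N$, and put $W=\Omega_N-\Omega_n$. Then there is a $\nu\in\cE$ such that
\begin{enumerate}
\item $\nu\uh n=\mu\uh n$;
\item $\|\nu-\mu\|_s\leq C/\sqrt W$;
\item $\nu$ is concentrated on finitely many cylinders $[\tau]$, where each $\tau$ has the form $\sigma10^e$ with $n<|\sigma|\leq N$ and $2^{s|\tau|}w_{|\sigma|}\mu[\sigma]>L'$.
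\end{enumerate}
\end{lem}
\begin{proof}
In this proof, $\sigma$ ranges over the strings with $n<|\sigma|\leq N$ and $\mu[\sigma]>0$. Put $x_\sigma=w_{|\sigma|}\mu[\sigma]$, so that $\sum_\sigma x_\sigma=W$. Let $\tau_\sigma$ be the shortest string of the form $\sigma10^e$, $e\geq0$, with $2^{s|\tau_\sigma|}x_\sigma>L'$. Define
\[
\nu=\frac1W\sum_\sigma x_\sigma\lambda_{\tau_\sigma}.
\]
This is a rational-valued probability measure satisfying (1) and (3). By minimality, $2^{s|\tau_\sigma|}x_\sigma\leq2L'+2\cdot2^{s|\sigma|}x_\sigma$. Since $w_{|\sigma|}\leq W\leq1$, we get
\[
S:=\sum_\sigma2^{s|\tau_\sigma|}x_\sigma^2\leq2L'W+2r^2W^2\lesssim W.
\]

As a function of the string $\rho$, decompose $W\nu$ as $g+h_0+\sum_{i\geq1}h_i$, where
\begin{itemize}
\item $g(\rho)=\sum_{\sigma\succeq\rho}x_\sigma$;
\item $h_0(\rho)=x_\sigma$ if $\sigma1\preceq\rho\preceq\tau_\sigma$;
\item for $i\geq1$, $h_i(\rho)=2^{-i}x_\sigma$ if $\rho$ extends $\tau_\sigma$ by exactly $i$ bits;
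\end{itemize}
and all other values are $0$. A string of the form $\sigma10^e$ determines $\sigma$, so at most one $\sigma$ qualifies in each of the last two clauses. We have $g\leq W\mu$, and so
\[
\|g\|_s\leq rW,\qquad\|h_0\|_s^2\leq\frac S{1-2^{-s}},\qquad\|h_i\|_s^2=2^{(s-1)i}S\quad(i\geq1).
\]
The triangle inequality gives $\|W\nu\|_s\lesssim\sqrt W$, with a constant depending only on $s$, $r$, and $L'$. As $\|\mu\|_s\leq r/\sqrt W$, this proves (2).
\end{proof}

\subsection*{Funded tables}

The strings $\tau$ in Lemma~\ref{lem:concentrate} will be compressible enough if $\m(\mu\uh i)\gtrsim w_i$ for $n<i\leq N$. A measure that nearly maximizes the covered mass need not be this simple. We correct for this by adding a bonus for simplicity to the quantity being maximized. The proof below pays for a table and waits for a response before paying again, a pattern known from the hungry sets construction of Hirschfeldt, Nies, and Stephan \cite{HNS}.

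Let $a$ be a computable function from tables to positive rationals such that $\sum_{c\preceq b}a(c)\leq2$ for every table $b$. For $k\in\omega$, define
\[
G^k=\{c\colon a(c)<2^k\m(c)\},\qquad
V^k(b)=\sum_{c\preceq b}a(c)+\sum_{c\preceq b,\ c\in G^k}a(c).
\]
Uniformly in $k$, the set $G^k$ is c.e.\ and the function $V^k\leq4$ is left-c.e. Call $b$ \emph{$k$-funded} if every $c\preceq b$ is in $G^k$.

\begin{lem}\label{lem:fund}
Let $\cB$ be a nonempty set of tables that is c.e.\ in $s$. There is a $k$ such that
\[
\sup\{V^k(b)\colon b\in\cB\}=\sup\{V^k(b)\colon b\in\cB\text{ is $k$-funded}\}.
\]
\end{lem}
\begin{proof}
Let $\cB_t$ be an $s$-computable increasing sequence of nonempty finite sets with union $\cB$. Let $G^k_t$ be the part of $G^k$ enumerated by stage $t$, and define $V^k_t$ using $G^k_t$ in place of $G^k$.

For each $k$, run the following procedure with oracle $s$, starting with $t_0=0$. In round $i$, choose $b_i\in\cB_{t_i}$ that maximizes $V^k_{t_i}$. Pay $a(c)$ to each $c\preceq b_i$ that is not in $G^k_{t_i}$. Then wait for a stage $t_{i+1}>t_i$ by which all these tables have entered $G^k$.

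If round $i$ ends, then
\[
V^k_{t_{i+1}}(b_{i+1})\geq V^k_{t_{i+1}}(b_i)=V^k_{t_i}(b_i)+(\text{amount paid in round }i).
\]
So the completed rounds pay at most $4$ in total. A round that never ends pays at most $2$.

Multiply the payments of procedure $k$ by $(k+1)^{-2}$ and add over all $k$. The result is a summable function on tables that is left-c.e.\ in $s$. Since $s$ is $K$-trivial, it is $O(\m)$. Thus there is a $C$, independent of $k$, such that $a(c)\leq C(k+1)^2\m(c)$ whenever procedure $k$ pays $c$.

Fix $k$ with $2^k>C(k+1)^2$. Then every round of procedure $k$ ends, and every $b_i$ is $k$-funded. For any $b\in\cB$ and all large $i$,
\[
V^k(b)=V^k_{t_i}(b)\leq V^k_{t_i}(b_i)\leq V^k(b_i).\qedhere
\]
\end{proof}

\subsection*{Building the witness}

\begin{prop}\label{prop:nec}
If $s$ is $K$-trivial and \eqref{eq:hyp} holds, then $s$ is approachable.
\end{prop}
\begin{proof}
Take $b_0,\sigma_0,\epsilon,\gamma,L$, and $\cO$ from Lemma~\ref{lem:baire}. For $q\in(0,1)$, let
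\[
\cB_q=\{b\succeq b_0\colon\|\bar b-\bar b_0\|_q<\epsilon\}.
\]
The norm here is nondecreasing in $q$. It is a computable function of $b$ and $q$, since its square is a finite sum plus a geometric series.

Put $v(b)=\bar b(U^b)$. This equals $\mu(U^b)$ for every $\mu\succeq b$. So $v$ is nondecreasing under extension, and $v(\mu\uh\ell)\to\mu(U^\mu)$. Define $a$ by
\[
\sum_{c\preceq b}a(c)=\Omega_{|b|}+v(b).
\]
Then $a$ is computable and rational-valued, and $a(b)\geq w_{|b|}$. Apply Lemma~\ref{lem:fund} to $a$ and $\cB_s$. Fix the resulting $k$ and write $V=V^k$. For $b\preceq b'$, we have
\begin{equation}\label{eq:gain}
V(b')-V(b)\geq(\Omega_{|b'|}-\Omega_{|b|})+(v(b')-v(b)).
\end{equation}
With the convention $\sup\emptyset=0$, define
\[
F(x)=\sup\{V(b)\colon b\in\cB_q\text{ for some rational }q\in(0,1)\text{ with }q>x\}.
\]
This function is bounded, nonincreasing, and lower semicomputable. By continuity of the norm in $q$, we have $F(x)=\sup_{\cB_x}V$ for $x\in(0,1)$.

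Let $n\geq|b_0|,|\sigma_0|$ be large. No constant below depends on $n$.

\smallskip
\emph{Step 1: a nearly optimal table.} Choose a $k$-funded $b\in\cB_s$ with $V(b)>F(s)-T(n)/2$, and let $N=|b|$. The tables $\bar b\uh\ell$ for $\ell\geq N$ are also in $\cB_s$, so \eqref{eq:gain} gives $F(s)\geq V(b)+T(N)$. Hence $T(N)<T(n)/2$. It follows that $N>n$ and
\[
W:=\Omega_N-\Omega_n>T(n)/2.
\]
Since $b$ is $k$-funded and a table determines its height,
\[
V(b)-V(b\uh n)\leq2^{k+1}\sum_{n<i\leq N}\m(b\uh i)\lesssim\sum_{i>n}\m(i)\lesssim T(n).
\]
Therefore
\begin{equation}\label{eq:loss}
V(b\uh n)\geq F(s)-O(T(n)).
\end{equation}

\emph{Step 2: moving mass to compressible strings.} For each table $c$ and each $\sigma$ of length $|c|$, place mass $\m(c)c(\sigma)$ on the sequence $\sigma10^\omega$. The sum is a finite left-c.e.\ measure, so $\M$ dominates it. Thus, for $n<|\sigma|\leq N$ and all $e$,
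\[
\M(\sigma10^e)\gtrsim\m(b\uh|\sigma|)\,b(\sigma)\geq2^{-k}w_{|\sigma|}b(\sigma).
\]
Apply Lemma~\ref{lem:concentrate} to $\bar b$, with $r=\|\bar b_0\|_s+\epsilon$, to get $\nu$ and $C$. By the last display, we can choose $L'$, independently of $n$, so that every string $\tau$ in part (3) of that lemma satisfies $2^{s|\tau|}\M(\tau)>L$. We may assume that $C>\epsilon$. Choose a rational $p$ with
\[
\frac{\epsilon\sqrt W}{2C}<p<\frac{\epsilon\sqrt W}{C},
\]
and let $\mu=(1-p)\bar b+p\nu$. Then $\mu\uh n=b\uh n$ and $\|\mu-\bar b\|_s<\epsilon$. In particular, $\mu\in\cO$.

The set $Q=[\sigma_0]\smallsetminus U^{b\uh n}$ is a union of cylinders of length $n$. By Lemma~\ref{lem:baire}(1),
\[
\nu(Q)=\bar b(Q)\geq\phi_{\sigma_0}(\bar b)\geq\gamma.
\]
Each of the cylinders $[\tau]$ that carry $\nu$ is contained in $Q$ or disjoint from it. Let $D$ be the union of those contained in $Q$. Then $D$ is clopen and $\mu(D)\geq p\nu(Q)\geq p\gamma$.

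\smallskip
\emph{Step 3: covering that mass.} By Lemma~\ref{lem:baire}(2), there are measures $\mu'\in\cO$ arbitrarily close to $\mu$ with $\mu'(D\smallsetminus U^{\mu'})=0$. Take one so close that $\mu'\uh n=b\uh n$, $\mu'(D)=\mu(D)$, and $\|\mu'-\bar b\|_s<\epsilon$. Since $D$ is disjoint from $U^{b\uh n}\subseteq U^{\mu'}$,
\[
\mu'(U^{\mu'})\geq v(b\uh n)+p\gamma.
\]
Using \eqref{eq:dense}, choose a restriction $b'\succeq b\uh n$ of $\mu'$ such that $\|\overline{b'}-\bar b\|_s<\epsilon$ and $v(b')\geq v(b\uh n)+p\gamma/2$. By \eqref{eq:gain} and \eqref{eq:loss},
\[
V(b')\geq F(s)+p\gamma/2-O(T(n)).
\]
Here $p\gtrsim\sqrt{T(n)}$ and $T(n)\to0$. So, for all large $n$,
\begin{equation}\label{eq:net}
V(b')-F(s)\gtrsim\sqrt{T(n)}.
\end{equation}

\emph{Step 4: lowering the dimension.} Let $\delta=n^{-1/2}$, which is less than $s$ for large $n$. If a function $h$ vanishes on all strings shorter than $\ell$, then $\|h\|_{s-\delta}\leq2^{-\delta\ell/2}\|h\|_s$. Apply this to $\bar b-\bar b_0$ with $\ell=1$, and to $\overline{b'}-\bar b$ with $\ell=n$. We obtain
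\[
\|\overline{b'}-\bar b_0\|_{s-\delta}\leq\epsilon\bigl(2^{-1/(2\sqrt n)}+2^{-\sqrt n/2}\bigr)<\epsilon
\]
for large $n$. So $b'\in\cB_{s-\delta}$, and \eqref{eq:net} gives $F(s-n^{-1/2})-F(s)\gtrsim\sqrt{T(n)}$.

Now put $n=4^j$. By Lemma~\ref{lem:tail}(2), for all large $j$,
\[
F(s-2^{-j})-F(s)\gtrsim\sqrt{T(4^j)}\gtrsim\sqrt{T(j)}.
\]
The left side is nonincreasing in $j$, so it is positive for every $j$. An integer multiple of $F$ therefore witnesses that $s$ is approachable.
\end{proof}

%%%%%%%%
\section{Characterizing the admissible dimensions}
%%%%%%%%

The two theorems from the introduction now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s$ is $K$-trivial, then by Proposition~\ref{prop:rel}, every sequence satisfying \eqref{eq:sum} is $s$-energy random, even relative to $s$. If it is not, then Proposition~\ref{prop:nontrivial} gives a counterexample. This proves (1). Part (2) follows from Propositions~\ref{prop:suff} and~\ref{prop:nec}, because the terms of a convergent series are bounded. Together, (1) and (2) give the characterization of admissibility.
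\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Suppose that $\alpha$ is $K$-trivial and that $f$ is left-c.e.\ with $|f|=\alpha$. The identity $f(n)2^{-n}=\alpha-\sum_{i\neq n}f(i)2^{-i}$ shows that $f$ is right-c.e.\ in $\alpha$. So $\alpha$ computes $f$. Energy randomness implies convergence by Lemma~\ref{lem:easy} with $A=\emptyset$. The converse follows from Proposition~\ref{prop:rel} with $A=\alpha$.

Suppose that $\alpha$ is not $K$-trivial. Fix a rational $c\in(0,\alpha/2)$ and put $s=1+\log_2(1-c/\alpha)$. Then $s\in(0,1)$ is left-c.e.\ and Turing equivalent to $\alpha$. The function $f(n)=c2^{sn}$ is left-c.e.\ and has $|f|=\alpha$. By Proposition~\ref{prop:nontrivial}, the equivalence fails for this $f$.
\end{proof}

\begin{rem}
For every left-c.e.\ $s$, energy randomness implies \eqref{eq:sum}, by Lemma~\ref{lem:easy}. We have not determined when this one implication holds for $s$ that are neither left-c.e.\ nor $K$-trivial. Such $s$ are never admissible, since the other implication fails.
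\end{rem}

%%%%%%%%
\section{Applications}
%%%%%%%%

\subsection*{Dimensions with monotone approximations}

Let $\{A_t\}$ be a computable approximation of a sequence $A$. At stage $t$, charge $\sqrt{\Omega_t-\Omega_y}$ if $y<t$ is the first position at which $A_{t-1}$ and $A_t$ differ, and charge nothing otherwise. Greenberg, Miller, and Nies \cite{GMN} proved that $A$ is a $1/2$-base if and only if it has a computable approximation of finite total cost. All $1/2$-bases are $K$-trivial (see \cite{GMN}). Bienvenu, Greenberg, Ku\v cera, Nies, and Turetsky \cite{BGKNT} showed that some $K$-trivial set is not a $1/2$-base.

\begin{lem}\label{lem:base}
Let $s\in(0,1)$. If $s$ is a $1/2$-base, then it is approachable. If $s$ is right-c.e., $K$-trivial, and approachable, then it is a $1/2$-base.
\end{lem}
\begin{proof}
A rational has all these properties, so assume that $s$ is irrational. Let $\{A_t\}$ approximate the binary expansion of $s$ with finite total cost $\beta$. Let $\beta_t$ be the cost through stage $t$. With $\sup\emptyset=0$, put
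\[
F(x)=\sup\bigl\{\beta_t+\sqrt{\Omega_t-\Omega_n}\colon n\leq t\text{ and }x<0.(A_t\uh n)\bigr\}.
\]
This function is bounded, nonincreasing, and lower semicomputable. If $s<0.(A_t\uh n)$, then one of the first $n$ bits changes after stage $t$, at a cost of at least $\sqrt{\Omega_t-\Omega_n}$. Hence $F(s)\leq\beta$. For all large $t$, we have $s-2^{-n}<0.(A_t\uh n)$. Hence $F(s-2^{-n})\geq\beta+\sqrt{T(n)}$, and $s$ is approachable.

For the second claim, apply Lemma~\ref{lem:speed} with $B=\emptyset$ and $r_0<1$. Let $A_j$ be the binary expansion of $u_{j+1}$ that has infinitely many zeros. If $y<j$ is the first position at which $A_{j-1}$ and $A_j$ differ, then $J_j=\{y+1,\dots,j\}$, and the charge is $\sqrt{w(J_j)}$. So the total cost is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
Left-c.e.\ reals are approachable, so (1) follows from Theorem~\ref{thm:main}. Part (2) follows from that theorem and Lemma~\ref{lem:base}. The $1/2$-bases are closed downward under Turing reducibility. By \cite{BGKNT} and Theorem~\ref{thm:nies}, there is therefore a c.e.\ $K$-trivial set $A$ that is not a $1/2$-base. The real $s=0.A$ is admissible by (1). The real $1-s$ is right-c.e.\ and computes $A$, so it is not admissible by (2).
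\end{proof}

\subsection*{All left-c.e.\ dimensions}

If $s$ is left-c.e., then $s$-energy randomness can be described by a priori complexity even when $s$ is not admissible.

\begin{cor}
Let $s\in(0,1)$ be left-c.e. Then $X$ is $s$-energy random if and only if at least one of the following holds.
\begin{enumerate}
\item $\sum_n2^{qn-\KM(X\uh n)}<\infty$ for some rational $q\in(s,1)$.
\item $\sum_n2^{sn-\KM^s(X\uh n)}<\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Each condition implies $s$-energy randomness by Proposition~\ref{prop:rel}. Conversely, let $\mu$ and $B$ be witnesses. If $\|\mu\|_q<\infty$ for some rational $q\in(s,1)$, then Lemma~\ref{lem:easy} gives (1). Otherwise, fix an integer $C>\|\mu\|_s^2$. A rational $q\in(0,1)$ exceeds $s$ exactly when $\|\mu\|_q^2>C$, so $s$ is right-c.e.\ in $B$. As $s$ is also left-c.e., $B$ computes it. Now Lemma~\ref{lem:easy} with $A=s$ gives (2).
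\end{proof}

\begin{thebibliography}{99}

\bibitem{Agm}
Shmuel Agmon.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canad. J. Math.}, 6:382--392, 1954.

\bibitem{ABS}
Kelty Allen, Laurent Bienvenu, and Theodore~A. Slaman.
\newblock On zeros of Martin-L\"of random Brownian motion.
\newblock {\em J. Log. Anal.}, 6(9):1--34, 2014.

\bibitem{BGKNT}
Laurent Bienvenu, Noam Greenberg, Anton\'\i n Ku\v cera, Andr\'e Nies, and Dan Turetsky.
\newblock Coherent randomness tests and computing the $K$-trivial sets.
\newblock {\em J. Eur. Math. Soc.}, 18:773--812, 2016.

\bibitem{DM}
Adam~R. Day and Joseph~S. Miller.
\newblock Randomness for non-computable measures.
\newblock {\em Trans. Amer. Math. Soc.}, 365(7):3575--3591, 2013.

\bibitem{DK}
David Diamondstone and Bj{\o}rn Kjos-Hanssen.
\newblock Martin-L\"of randomness and Galton--Watson processes.
\newblock {\em Ann. Pure Appl. Logic}, 163(5):519--529, 2012.

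\bibitem{GMN}
Noam Greenberg, Joseph~S. Miller, and Andr\'e Nies.
\newblock Computing from projections of random points.
\newblock {\em J. Math. Log.}, 20, 2020. arXiv:1707.00256.

\bibitem{HNS}
Denis~R. Hirschfeldt, Andr\'e Nies, and Frank Stephan.
\newblock Using random sets as oracles.
\newblock {\em J. Lond. Math. Soc. (2)}, 75:610--622, 2007.

\bibitem{MR}
Joseph~S. Miller and Jason Rute.
\newblock Energy randomness.
\newblock {\em Israel J. Math.}, 227:1--26, 2018. Numbering follows arXiv:1509.00524.

\bibitem{MS}
T.~S. Motzkin and I.~J. Schoenberg.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canad. J. Math.}, 6:393--404, 1954.

\bibitem{NiesLow}
Andr\'e Nies.
\newblock Lowness properties and randomness.
\newblock {\em Adv. Math.}, 197:274--305, 2005.

\bibitem{NiesBook}
Andr\'e Nies.
\newblock {\em Computability and Randomness}.
\newblock Oxford University Press, 2009.

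\bibitem{NiesCost}
Andr\'e Nies.
\newblock Calculus of cost functions.
\newblock arXiv:1703.01577, 2017.

\bibitem{Rei}
Jan Reimann.
\newblock Effectively closed sets of measures and randomness.
\newblock {\em Ann. Pure Appl. Logic}, 156(1):170--182, 2008.

\bibitem{RS}
Jan Reimann and Theodore~A. Slaman.
\newblock Measures and their random reals.
\newblock {\em Trans. Amer. Math. Soc.}, 367(7):5081--5097, 2015.

\bibitem{SS}
Stephen~G. Simpson and Frank Stephan.
\newblock Cone avoidance and randomness preservation.
\newblock {\em Ann. Pure Appl. Logic}, 166:713--728, 2015.

\end{thebibliography}

\end{document}
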